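\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\D}{\mathrm{DICMR}_\alpha}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\toP}{\xrightarrow{P}}
\DeclareMathOperator*{\avg}{avg}

\title{\bf An Elementary Proof of Selection Consistency\\ in Robust Rank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Divergence Information Criterion for Matrix Rank (DICMR) of Roy, Ghosh and Basu selects the rank of a noisy matrix by penalizing a robust low-rank fit. Their main theorem states that it asymptotically prefers rank one to rank zero when a strong rank-one signal is present. The original proof depends on a consistency theorem for an estimator of growing dimension. We give a self-contained proof of about a page, using the Cauchy--Schwarz inequality, a bound for one random $2\times2$ matrix and the law of large numbers. It needs no condition on the aspect ratio, the noise level or the singular vectors, and it extends to any fixed rank and to data with outliers. Separately, we show that their companion bound on overestimation is false for the minimizer of the divergence: under pure normal noise, the criterion prefers rank one with probability tending to one.
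\end{abstract}

\noindent{\it Keywords:} Density Power Divergence, Rank Selection, Matrix Rigidity.

\section{Introduction}\label{sec:intro}

A low-rank approximation of a data matrix requires a choice of rank, and rules based on least squares can be misled by a few outlying entries. \citet{roy2025} proposed a robust rule, DICMR, built on the density power divergence. Its principal guarantee is their Theorem~1, according to which a sufficiently strong rank-one signal is asymptotically never missed. They obtain it by first invoking the consistency of the estimated singular value and singular vectors.

In this paper, we prove that theorem without estimating any parameter. A minimizer fits at least as well as the truth, and this already separates the unpenalized objectives of the two models. What remains is the penalty, which contains a negative power of the estimated scale. We must exclude an extremely small scale, that is, a rank-one matrix which nearly interpolates a positive proportion of the data. Such a matrix would make a positive proportion of the $2\times2$ submatrices of the data nearly singular, and the noise prevents this.

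\subsection{Mathematical Description of the Problem}

We observe an $n\times p$ matrix
\begin{equation}\label{eq:model}
 X=L+\sigma E,
\end{equation}
where $L$ is nonrandom, $\sigma>0$, and the entries of $E$ are i.i.d.\ with a known symmetric density $f$. Both $L$ and $\sigma$ may depend on $(n,p)$ in any way. Limits are taken as $\min(n,p)\to\infty$, with the robustness parameter $\alpha>0$ fixed. The symbol $\avg$ denotes the arithmetic mean over the indicated indices.

\citet{roy2025} impose Assumptions (B1)--(B6) of \citet{roy2024} with error density $f$; we refer to these in the form given in \citet[Section~3.3]{roy2023}. Assumption (B1) is the model~\eqref{eq:model} with $L=\lambda uv^\top$ for unit vectors $u,v$. Assumptions (B2)--(B5) concern the error density and a chart for the singular vectors, and (B6) requires $\sigma^2\asymp(np)^{-1/2}$. We retain only the model~\eqref{eq:model}.

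\subsection{Organization of the paper}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:crit} recalls the criterion. Section~\ref{sec:theory} states the main theorem, the result on overestimation and the extension to outliers. All proofs are in Appendix~\ref{app}. The proof of the main theorem is contained in Section~\ref{app:main} and uses nothing that follows it.

\section{Existing Literature}\label{sec:lit}

\subsection{Penalization Methods}

The density power divergence is due to \citet{basu1998}. It was used for model selection by \citet{kara2008} and \citet{kurata2018}, whose criteria DICMR adapts to matrices. The only earlier proof of the main theorem known to us is that of \citet{roy2025}. It applies the consistency theorem for the robust singular value decomposition ``rSVDdpd'' \citep{roy2024}, and then a law of large numbers to the fitted residuals. That consistency theorem concerns a nonconvex problem with about $n+p$ parameters, and in \citet[Theorem~3.8]{roy2023} it is stated for the normal model. Our proof replaces it with Lemma~\ref{lem} below, and applies the law of large numbers only to bounded i.i.d.\ variables. We keep one step of the original proof, namely the use of the boundedness of $f$ to control the rank-zero objective.

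For least squares and likelihood criteria, it is well understood that a penalty must be smaller than the gain from a true component and larger than the gain from fitting noise; see \citet{bai2002}, \citet{bai2018} and \citet{mukherjee2023}. Our result on overestimation applies this principle to the divergence objective.

\subsection{Other Approaches}

Lemma~\ref{lem} combines known ideas from outside robust statistics. Counting rectangles in a dense zero-one matrix by convexity goes back to \citet{kst1954}. The use of such a count to show that a low-rank matrix cannot agree with a given matrix in many places is the ``untouched minor'' argument of matrix rigidity; see \citet{sss1997} and the survey of \citet{ramya2020}. Bounding the chance of near-singularity by conditioning on all columns but one is standard in random matrix theory; see, e.g., \citet{sst2006}. Our contribution is the observation that these ideas give all the control of the estimated scale that the theorem needs.

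\section{Divergence Information Criterion for Matrix Rank}\label{sec:crit}

Put $m=\int f^{1+\alpha}$ and $b=1+1/\alpha$. For a matrix $A$ and a scale $s>0$, the divergence objective is
\begin{equation}\label{eq:H}
 H(A,s)=s^{-\alpha}\left[m-bF(A,s)\right],\qquad
 F(A,s)=\avg_{i,j}f^\alpha\left(\frac{X_{ij}-A_{ij}}{s}\right).
\end{equation}
The rSVDdpd estimator $(\hL_r,\hs_r)$ is defined by minimizing $H$ over $s>0$ and matrices $A$ of rank at most $r$. In particular, $\hL_0=0$. The criterion is
\begin{equation}\label{eq:D}
 \D(r)=H(\hL_r,\hs_r)+r\kappa\,\hs_r^{-\alpha},\qquad
 \kappa=\frac{n+p}{2np}\,\frac{C^f_{2\alpha}}{C^f_\alpha},
\end{equation}
where $C^f_\alpha=\int (f')^2f^{\alpha-1}$. This definition presupposes that $f$ is differentiable and that $m$, $C^f_\alpha$ and $C^f_{2\alpha}$ are finite and positive. The main proof uses only two consequences:
\begin{equation}\label{eq:facts}
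 \kappa\to0,\qquad\text{and}\qquad f(x)\to0\ \text{ as }|x|\to\infty.
\end{equation}
The second is immediate for the unimodal densities considered by \citet{roy2025}. In general, $\int f^\alpha|f'|\le(mC^f_\alpha)^{1/2}<\infty$, so the integrable function $f^{1+\alpha}$ has an integrable derivative and therefore vanishes at infinity.

We do not need the rank-one minimum to be attained, or to be global. The following is enough.

\begin{assumption}\label{ass}
For $r=\operatorname{rank}(L)$, the matrix $\hL_r$ has rank at most $r$ and
\[
 H(\hL_r,\hs_r)\le H(L,\sigma)+o_P(\sigma^{-\alpha}).
\]
\end{assumption}

A minimizer satisfies Assumption~\ref{ass} by definition. So does any local minimizer for which $\sigma^\alpha H(\hL_1,\hs_1)\toP-m/\alpha$, which is what the original proof deduces from consistency in its first step. Thus the assumption covers both readings of the estimator.

\section{Theoretical Studies}\label{sec:theory}

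\subsection{Selection Consistency}

We begin with a signal of rank one. The following result contains Theorem~1 of \citet{roy2025}, with the same two numbered conditions.

\begin{theorem}\label{thm:main}
Let $X$ follow~\eqref{eq:model} with $L$ of rank one, and let $(\hL_1,\hs_1)$ be the rSVDdpd estimator, or any estimator satisfying Assumption~\ref{ass}. Suppose that
\begin{enumerate}
 \item $M:=\sup f<\infty$;
 \item $\sigma/\hs_0\toP0$.
\end{enumerate}
Then, for every $\alpha>0$,
\[
 \lim_{n,p\to\infty}\prob\left(\D(0)>\D(1)\right)=1.
\]
\end{theorem}

It matters that $L$ may vary freely with $(n,p)$. If $\lambda$ is held fixed, as a literal reading of (B1) requires, then (B6) gives $\avg_{i,j}(L_{ij}/\sigma)^2\to0$. Since $f^\alpha$ is bounded and uniformly continuous, $\sigma^\alpha H(0,\sigma)\toP-m/\alpha$. The minimizer $\hs_0$ then satisfies $bM^\alpha(\sigma/\hs_0)^\alpha\ge m/\alpha-o_P(1)$, so condition~2 cannot hold. Our proof makes no use of this degeneracy, and covers the growing signals for which the theorem has content. For example, let $f$ be normal and let every entry of $L$ equal $\mu$, where $\mu/\sigma\to\infty$. For each fixed $K$, with probability tending to one, $H(0,s)$ is positive for all $s\le K\sigma$. It is negative for large $s$, so condition~2 holds.

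Next, consider pure noise. Theorem~2 of \citet{roy2025} asserts a lower bound, never smaller than $1/2$, on the limiting probability that $\D(0)<\D(1)$. Here the answer depends on how the estimator is read.

\begin{theorem}\label{thm:null}
Let $f$ be the standard normal density, $L=0$, $\alpha>0$ and $n/p\to c\in(0,\infty)$. Let $\hs_0$ minimize $H(0,\cdot)$, and let $\hL_1$ have rank at most one.
\begin{enumerate}
 \item[(a)] If $(\hL_1,\hs_1)$ minimizes $H$ over all such matrices and all scales, exactly or up to $o_P(\sigma^{-\alpha}/n)$, then $\prob(\D(0)<\D(1))\to0$.
 \item[(b)] If instead $\|\hL_1\|_F=o_P(\sigma\sqrt n)$ and $\hs_1/\sigma\toP1$, then $\prob(\D(0)<\D(1))\to1$.
\end{enumerate}
\end{theorem}

By part (a), the asserted bound is false for the minimizer, for every $\alpha$ and $c$. The reason is that fitting noise lowers $\sigma^\alpha H$ by at least $(1+\alpha-o_P(1))\kappa$, while the corresponding penalty is only $(1+o_P(1))\kappa$. Under (B6), the hypotheses of part (b) say that the fitted singular value tends to zero and that the fitted scale is consistent. These are the properties that the original proof takes from the consistency theorem. For an estimator that has them, the bound holds and improves to one, but the minimizer is not such an estimator.

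\subsection{Robustness}

The proof of Theorem~\ref{thm:main} also accommodates higher ranks and outliers of arbitrary size.

\begin{corollary}\label{cor}
Let $X=L+S+\sigma E$, where $L$ has fixed rank $r\ge1$, and $S$ is independent of $E$ with at most $\delta np$ nonzero entries, for a fixed $\delta<1/(1+\alpha)$. Suppose that $f$ is bounded, that Assumption~\ref{ass} holds, and that $\sigma/\hs_q\toP0$ for each $q<r$. Then
\[
 \lim_{n,p\to\infty}\prob\left(\min_{0\le q<r}\D(q)>\D(r)\right)=1.
\]
\end{corollary}

This is a statement about selection under contamination. It is distinct from the influence function result in Theorem~3 of \citet{roy2025}, which we do not revisit.

\section{Conclusion}

DICMR detects a strong signal because the fitted model does at least as well as the truth, and because no low-rank matrix can nearly interpolate a positive proportion of noisy entries. Consistency of the singular vectors plays no role. Overestimation is decided at the finer order $1/n$, and at that order the penalty is too small for the global minimizer. Our results concern estimators with the stated properties; we have not determined which local minimum the alternating algorithm of \citet{roy2024} reaches from a given starting point.

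\appendix
\section{Appendix: Proofs of the Results}\label{app}

Dividing $X$, $A$ and $s$ by $\sigma$ multiplies both the objective and the penalty by $\sigma^\alpha$. We therefore take $\sigma=1$ throughout.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem}
Let $X$ have independent entries with densities bounded by $M$. For $\eta>0$, let $N(\eta)$ be the maximum, over matrices $A$ of rank at most one, of the proportion of cells with $|X_{ij}-A_{ij}|\le\eta$. Then
\[
 \E\,N(\eta)^4\le16M\eta+\frac1n+\frac1p.
\]
\end{lemma}

\begin{proof}
Take a maximizing $A$, and let $w_{ij}$ be the indicator of $|X_{ij}-A_{ij}|\le\eta$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
 N(\eta)^4\le\Big(\avg_j\big(\avg_i w_{ij}\big)^2\Big)^2
 =\Big(\avg_{i,i'}\avg_j w_{ij}w_{i'j}\Big)^2
 \le\avg_{i,i',j,j'}w_{ij}w_{i'j}w_{ij'}w_{i'j'}.
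\end{equation}
Suppose that a product on the right equals one. The corresponding $2\times2$ submatrix of $A$ is singular, so one of its columns is $t$ times the other with $|t|\le1$. Hence the columns $x,y$ of the same submatrix of $X$, in one of their two orders, satisfy $\|y-tx\|_\infty\le2\eta$. Let $x^\perp$ be a vector determined by $x$, orthogonal to it, with $\|x^\perp\|_\infty=1$. Then
\begin{equation}\label{eq:strip}
 |\langle x^\perp,y\rangle|=|\langle x^\perp,y-tx\rangle|\le4\eta.
\end{equation}
The event $|\langle x^\perp,y\rangle|\le4\eta$ does not involve $A$. If $i\ne i'$ and $j\ne j'$, then given $x$, the variable $\langle x^\perp,y\rangle$ is, up to sign, one entry of $y$ plus an independent term. Its density is thus at most $M$, and the event has probability at most $8M\eta$ for each order. The remaining quadruples form a proportion at most $1/n+1/p$. Taking expectations in~\eqref{eq:cs} proves the lemma.
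\end{proof}

We now prove the theorem. The variables $f^\alpha(E_{ij})$ are i.i.d.\ and bounded, with mean $m$. Hence $H(L,1)\toP m-bm=-m/\alpha$, and Assumption~\ref{ass} gives
\begin{equation}\label{eq:fit}
 H(\hL_1,\hs_1)\le-m/\alpha+o_P(1).
\end{equation}
Let $\eta=\kappa^{1/(4\alpha)}$, which tends to zero. For any $A$ of rank at most one and any $s\le\eta^2$, split the cells according to whether $|X_{ij}-A_{ij}|\le\eta$. By Lemma~\ref{lem} and~\eqref{eq:facts},
\begin{equation}\label{eq:small}
 F(A,s)\le M^\alpha N(\eta)+\sup_{|x|>1/\eta}f^\alpha(x)\toP0.
\end{equation}
So, with probability tending to one, $H(A,s)>0$ for all such $A$ and $s$ simultaneously. In view of~\eqref{eq:fit}, with probability tending to one we have $\hs_1>\eta^2$, and then the penalty $\kappa\hs_1^{-\alpha}$ is at most $\kappa\eta^{-2\alpha}=\sqrt\kappa\to0$. Therefore
\[
 \D(1)\le-m/\alpha+o_P(1),\qquad\text{while}\qquad
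 \D(0)\ge-bM^\alpha\,\hs_0^{-\alpha}\toP0
\]
by conditions 1 and 2. Since $m/\alpha>0$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:null}}

Let $\phi$ be the standard normal density, $\phi_s(x)=\phi(x/s)/s$ and $\rho=\phi^\alpha\le1$. Functions are applied to matrices entrywise, and $\circ$ is the entrywise product. Note that $\kappa\asymp1/n$. We use two standard facts about independent centred random variables bounded in absolute value by $K$.
\begin{enumerate}
 \item[(i)] A linear combination of them, with coefficient vector of Euclidean norm one, exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2K^2)}$ \citep{hoeffding1963}.
 \item[(ii)] An $n\times p$ matrix of them has expected operator norm at most $CK(\sqrt n+\sqrt p)$, for an absolute constant $C$ \citep[Section~4.4]{vershynin2018}.
\end{enumerate}
Part (a) takes three steps.

\medskip\noindent\emph{Step 1: both estimated scales tend to one.}
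Let $h(s)=\E H(0,s)$. Then
\[
 h(s)+\frac m\alpha=\int\Big(\phi_s^{1+\alpha}-b\,\phi_s^\alpha\phi+\frac1\alpha\phi^{1+\alpha}\Big).
\]
By the weighted arithmetic--geometric mean inequality, this is nonnegative and vanishes only at $s=1$. Also, $h''(1)=(1+\alpha)\int(x^2-1)^2\phi^{1+\alpha}>0$.

For $r=0,1$ we have $H(\hL_r,\hs_r)\le H(0,1)+o_P(1)=-m/\alpha+o_P(1)$. Since $H(A,s)\ge-bs^{-\alpha}$, this gives $\hs_r=O_P(1)$. Since~\eqref{eq:small} holds for every sequence $\eta\to0$, it also gives $1/\hs_r=O_P(1)$. It now suffices to show, for each compact $I\subset(0,\infty)$, that
\begin{equation}\label{eq:ulln}
 F(A,s)\le\E\rho(X_{11}/s)+o_P(1)\quad\text{uniformly in }s\in I\text{ and }\operatorname{rank}(A)\le1.
\end{equation}
Indeed, \eqref{eq:ulln} yields $h(\hs_r)\le h(1)+o_P(1)$, and hence $\hs_r\toP1$.

To prove~\eqref{eq:ulln}, fix $\epsilon>0$ and choose $T$ with $\prob(|X_{11}|>T)\le\epsilon$. Choose a finite $I'\subset I$ such that every $s\in I$ has some $s'\in I'$ with $\sup_x|\rho(x/s)-\rho(x/s')|\le\epsilon$. Clipping to a long interval and rounding to a fine grid gives a nondecreasing function $Q$, with a finite number $J$ of values, such that
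\[
 \rho\big((x-a)/s'\big)\le\rho\big((x-Q(a))/s'\big)+\epsilon
 \qquad(|x|\le T,\ a\in\mathbb R,\ s'\in I').
\]
Thus $F(A,s)\le F(Q(A),s')+3\epsilon+o_P(1)$ uniformly. If $A=uv^\top$ and the columns are sorted by $v_j$, every row of $Q(A)$ is monotone. So there are at most $p!\,[2(p+1)^J]^n=e^{o(np)}$ matrices $Q(A)$. By (i) and a union bound, with probability tending to one, each $F(Q(A),s')$ is at most its mean plus $\epsilon$. The function $a\mapsto\E\rho((X_{11}-a)/s')$ is a convolution of centred Gaussian functions, so it is largest at $a=0$. Each of these means is therefore at most $\E\rho(X_{11}/s)+\epsilon$. As $\epsilon$ is arbitrary, \eqref{eq:ulln} follows.

\medskip\noindent\emph{Step 2: fitting the scale alone gains little.}
The function $G(s)=H(0,s)$ is an average of $np$ i.i.d.\ terms whose first three derivatives are uniformly bounded on $[1/2,2]$. As $h'(1)=0$, we get $G'(1)=O_P((np)^{-1/2})$ and $G''(1)\toP h''(1)$. By Step 1 and Taylor's theorem, with probability tending to one,
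\[
 G(\hs_0)-G(1)\ge G'(1)(\hs_0-1)+\tfrac14h''(1)(\hs_0-1)^2\ge-G'(1)^2/h''(1).
\]
Hence
\begin{equation}\label{eq:D0}
 \D(0)\ge H(0,1)-o_P(\kappa).
\end{equation}

\medskip\noindent\emph{Step 3: a rank-one fit gains more than the penalty.}
The matrices $Z=-\rho'(X)$ and $W=-\rho''(X)$ have bounded i.i.d.\ entries. Symmetry, direct calculation and integration by parts give, respectively,
\[
 \E Z_{11}=0,\qquad\tau^2:=\E Z_{11}^2=\alpha^2C^\phi_{2\alpha},\qquad
 \omega:=\E W_{11}=\alpha C^\phi_\alpha.
\]
We build a rank-one matrix $B$ by a step of the power method for $Z$. With $k=\lfloor\sqrt p\rfloor$, set
\[
 a_i=\frac1{\sqrt k}\sum_{j\le k}Z_{ij},\qquad
 \xi_j=\sum_i\frac{a_iZ_{ij}}{\|a\|}\quad(j>k),\qquad
 B_{ij}=\begin{cases}a_i/\sqrt k,&j\le k,\\ a_i\xi_j/\|a\|,&j>k.\end{cases}
\]
The $a_i$ are i.i.d., and so are the $\xi_j$ given $a$. All are centred, have variance $\tau^2$ and obey the tail bound (i). Chebyshev's inequality and a union bound then give
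\begin{gather*}
 \sum_{i,j}Z_{ij}B_{ij}=\|B\|_F^2=\sum_ia_i^2+\sum_{j>k}\xi_j^2=\tau^2(n+p)+o_P(n),\\
 \max_{i,j}|B_{ij}|=O_P\Big(\sqrt{(\log n)/k}+(\log n)/\sqrt n\Big)=o_P(1).
\end{gather*}
In particular, $\sum|B_{ij}|^3=o_P(n)$. Since $B\circ B$ has rank one, (ii) gives
\[
 \Big|\sum_{i,j}(W_{ij}-\omega)B_{ij}^2\Big|\le\|W-\E W\|_\op\|B\circ B\|_F
 \le O_P(\sqrt n)\max_{i,j}|B_{ij}|\,\|B\|_F=o_P(n).
\]
As $\rho'''$ is bounded, Taylor's theorem yields
\[
 np\,[F(B/\omega,1)-F(0,1)]
 =\frac{\sum Z_{ij}B_{ij}}\omega-\frac{\sum W_{ij}B_{ij}^2}{2\omega^2}+o_P(n)
 =\frac{\tau^2(n+p)}{2\omega}+o_P(n).
\]
Now $b\tau^2/\omega=(1+\alpha)C^\phi_{2\alpha}/C^\phi_\alpha$, so $H(B/\omega,1)=H(0,1)-(1+\alpha)\kappa+o_P(\kappa)$. The estimator does at least as well, up to $o_P(\kappa)$, and its penalty is $\kappa+o_P(\kappa)$ by Step 1. Thus
\[
 \D(1)\le H(0,1)-\alpha\kappa+o_P(\kappa).
\]
Comparison with~\eqref{eq:D0} proves part (a).

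\medskip
For part (b), the inequality $H(0,\hs_0)\le H(0,\hs_1)$ gives
\begin{equation}\label{eq:b}
 \hs_1^{\alpha}\,[\D(1)-\D(0)]\ge\kappa-b\,[F(\hL_1,\hs_1)-F(0,\hs_1)].
\end{equation}
For $t\in[1/2,2]$, the functions $\rho'(x)$ and $x\rho''(tx)$ are odd and uniformly bounded. Taking expectations and using (ii), we obtain
\[
 \sup_{1/2\le t\le2}\|\rho'(tX)\|_\op\le\|\rho'(X)\|_\op+\int_{1/2}^2\|X\circ\rho''(tX)\|_\op\,dt=O_P(\sqrt n).
\]
Take $t=1/\hs_1\toP1$. Since $\hL_1$ has rank at most one, Taylor's theorem gives
\[
 np\,|F(\hL_1,\hs_1)-F(0,\hs_1)|
 \le t\|\rho'(tX)\|_\op\|\hL_1\|_F+\tfrac12t^2\|\rho''\|_\infty\|\hL_1\|_F^2=o_P(n).
\]
The right side of~\eqref{eq:b} is therefore $\kappa-o_P(\kappa)$, which proves part (b). \qed

\subsection{Proof of Corollary~\ref{cor}}

Put $k=r+1$, and define $N(\eta)$ using matrices of rank at most $r$. Given $S$, the entries of $X$ are independent with densities at most $M$. Two applications of Jensen's inequality replace~\eqref{eq:cs} by
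\[
 N(\eta)^{k^2}\le\avg_{i_1,\dots,i_k}\ \avg_{j_1,\dots,j_k}\ \prod_{l,l'=1}^k w_{i_lj_{l'}}.
\]
Every $k\times k$ submatrix of $A$ is singular. Taking the largest coordinate of a null vector shows that one of its columns is a combination of the others with coefficients in $[-1,1]$. Let $y$ be the corresponding column of the submatrix of $X$. Let $\nu$ be determined by the other $k-1$ columns, orthogonal to them, with $\|\nu\|_\infty=1$. If the product equals one, then $|\langle\nu,y\rangle|\le k^2\eta$, as in~\eqref{eq:strip}. For distinct row indices and distinct column indices, this has probability at most $2k^2M\eta$ for each of the $k$ choices of column. Hence
\[
 \E\,N(\eta)^{k^2}\le2k^3M\eta+\binom k2\Big(\frac1n+\frac1p\Big),
\]
and~\eqref{eq:small} holds for matrices of rank at most $r$.

Discarding the cells with $S_{ij}\ne0$ and applying Chebyshev's inequality given $S$, we get $F(L,1)\ge(1-\delta)m-o_P(1)$. Thus $H(L,1)\le-\gamma+o_P(1)$, where $\gamma=[1-(1+\alpha)\delta]\,m/\alpha>0$. As in Section~\ref{app:main}, it follows that $\hs_r>\kappa^{1/(2\alpha)}$ with probability tending to one, and that $\D(r)\le-\gamma+o_P(1)$. For each $q<r$, however, $\D(q)\ge-bM^\alpha\hs_q^{-\alpha}\toP0$. \qed

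\end{document}
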